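# A Note on Hyperplane Rounding for the 2-Catalog Segmentation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu, Ye and Zhang proved that 2-Catalog Segmentation, with each catalog holding half of the items, can be approximated within .63, and within .73 if the catalogs must be disjoint. We give a shorter proof of both results, with .64 in place of .63. The randomized algorithm uses an ordinary random hyperplane followed by sorting, and every constant can be checked by hand.

**Keywords:** 2-Catalog Segmentation, Semidefinite Programming, Hyperplane Rounding.

## 1 Introduction

An instance of the 2-Catalog Segmentation problem (2-CSP) of Kleinberg, Papadimitriou and Raghavan [4] consists of a set $A$ of $n$ items, subsets $S_1,\dots,S_m$ of $A$, and an integer $k$. One seeks two catalogs $A_1,A_2\subseteq A$, of at most $k$ items each, that maximize

$$\sum_{j=1}^m\max\{|S_j\cap A_1|,\ |S_j\cap A_2|\}.$$

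Adding items to a catalog never hurts, so we take $|A_1|=|A_2|=k$.

We use the graph formulation of Dodis, Guruswami and Khanna [1]. Let $B=\{1,\dots,m\}$, and let $E$ consist of the pairs $ij$ with $i\in S_j$. A solution now also specifies a partition $B=B_1\cup B_2$. Its value is the number of edges joining $A_1$ to $B_1$ or $A_2$ to $B_2$. Following [9], we write (2-CSP$_{2k}$) for the case $n=2k$, and Disjoint (2-CSP$_{2k}$) when $A_1\cap A_2=\emptyset$ is also required. Only these two problems are considered here.

A greedy choice achieves the ratio $1/2$ [4]. Semidefinite programming (SDP) was used in [1] to reach 0.65 for the disjoint problem and 0.56 for the joint one, and Xu, Ye and Zhang [9] raised these ratios to 0.73 and 0.63. Their rounding, which builds on [11, 12], perturbs one block of the SDP solution by a parameter. Its analysis requires two numerical minimizations depending on that parameter, a node swapping step, and a lemma of Ye [11] that trades value against balance. Further improvements use more elaborate relaxations or roundings; see [7, 8, 10], and [6] for SDP hierarchies under cardinality constraints. Our aim is a simple proof, and we claim no record ratio.

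In this note we obtain 0.73 for Disjoint (2-CSP$_{2k}$) and 0.64 for (2-CSP$_{2k}$), in randomized polynomial time, without perturbing the SDP solution.

The idea is to center the rounded vector. A random hyperplane gives signs $x_i$ on $A$ and $y_j$ on $B$. The average $s$ of the $x_i$ need not vanish, but the numbers $x_i-s$ sum to zero, and any bounded vector with sum zero certifies a lower bound on the value found by sorting. Centering costs $sy_j$ on the edge $ij$. Bounding this cost by $|s|$ would give back the usual node swapping estimate. We keep its sign instead, and find that its expectation is at most $1/8$.

The other ingredients are known. The relaxation, and the device of taking the better of a greedy solution and an SDP solution, come from [1] and are also used in [9]. Lemma 1 is a weak form of the inequality of Goemans and Williamson [3], and its use to bound $\mathrm E[s^2]$ is due to Frieze and Jerrum [2]. Lemma 3 is a linear form of the comparison between the two problems in [9]. All three lemmas are proved below.

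## 2 Hyperplane rounding for Disjoint (2-CSP$_{2k}$)

Let $N=|E|\ge1$, and let $w^*\le N$ be the optimal value of the disjoint problem. Encode a partition of $B$ by $y\in\{-1,1\}^B$, with $y_j=1$ on $B_1$, and put

$$h_i=\sum_{j:\,ij\in E}y_j,\qquad F(y)=(\text{sum of the $k$ largest } h_i)-(\text{sum of the $k$ smallest } h_i).$$

Clearly $0\le F(y)\le N$. If $a_i=1$ on $A_1$ and $a_i=-1$ on $A_2=A\setminus A_1$, the solution has value

$$\frac12\sum_{ij\in E}(1+a_iy_j)=\frac12\Big(N+\sum_{i\in A}a_ih_i\Big).$$

So the best disjoint catalogs for $y$ are found by sorting the $h_i$, and their value is $(N+F(y))/2$.

Both of our results rest on the following observation: if $p\in\mathbb R^A$ and $\sum_ip_i=0$, then

$$\sum_{ij\in E}p_iy_j\ \le\ \max_i|p_i|\cdot F(y).\tag{1}$$

Indeed, let $\lambda$ be a median of the $h_i$. The left side equals $\sum_ip_i(h_i-\lambda)$, while $F(y)=\sum_i|h_i-\lambda|$.

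Replacing the signs $a_i,y_j$ by unit vectors gives the SDP

$$
\begin{array}{rll}
Q^*:=&\text{Maximize}&\displaystyle\sum_{ij\in E}u_i\cdot v_j\\[2mm]
&\text{subject to}&\displaystyle\sum_{i\in A}u_i=0,\\[2mm]
&&\|u_i\|=\|v_j\|=1,\quad i\in A,\ j\in B.
\end{array}\tag{2}
$$

Since it is a relaxation, $w^*\le(N+Q^*)/2$.

The algorithm follows. The constant $\delta=10^{-4}$ serves only to absorb the errors of solving and sampling.

1. **SDP Solving:** Compute a feasible solution of (2) with value $Q\ge Q^*-\delta N$.
2. **Hyperplane Rounding:** Draw a standard Gaussian vector $g$, and write $\sigma(v)=\operatorname{sign}(g\cdot v)$. Partition $B$ according to $y_j=\sigma(v_j)$.
3. **Sorting:** Put the $k$ items with the largest $h_i$ in $A_1$, and the others in $A_2$. ■

**Lemma 1** *For all unit vectors $u$ and $v$,*

$$\Big|\,\mathrm E[\sigma(u)\sigma(v)]-\tfrac78\,u\cdot v\,\Big|\le\tfrac18.$$

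**Proof.** Let $t=u\cdot v$. The hyperplane separates $u$ and $v$ with probability $\arccos(t)/\pi$, so the expectation is $f(t)=\frac2\pi\arcsin t$. As $f$ is odd, it suffices to consider $t\in[0,1]$, where $f$ is convex. The chord gives $f(t)\le t\le(7t+1)/8$.

For the lower bound, take the tangents to $f$ at $0$ and at $1/\sqrt2$:

$$\frac{2t}{\pi}\qquad\text{and}\qquad\frac12+\frac{2\sqrt2\,t-2}{\pi}.$$

At $t=1/2$ both exceed $5/16$, the value of the line $(7t-1)/8$. Their slopes satisfy $2/\pi<7/8<2\sqrt2/\pi$. Hence the first lies above this line on $[0,1/2]$ and the second on $[1/2,1]$, and $f(t)\ge(7t-1)/8$ follows. ■

**Lemma 2** *Let $c=8+\sqrt8$. With probability at least $\delta$,*

$$F(y)\ \ge\ \tau:=\frac{7Q-2N-16\delta N}{c}.$$

**Proof.** Put $x_i=\sigma(u_i)$ and $s=\frac1n\sum_{i\in A}x_i$. The $u_i$ sum to zero, so averaging Lemma 1 over $u=u_i$ gives

$$\mathrm E[s\,\sigma(v)]\le\tfrac18\qquad\text{for every unit vector }v.\tag{3}$$

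Averaging (3) in turn over $v=u_i$ gives $\mathrm E[s^2]\le1/8$. Thus $\mathrm E|s|\le1/\sqrt8$, that is, $8\,\mathrm E[1+|s|]\le c$.

Now apply (1) with $p_i=x_i-s$, and then use Lemma 1 and (3) on each edge:

$$8\,\mathrm E\big[(1+|s|)F(y)\big]\ \ge\ 8\sum_{ij\in E}\big(\mathrm E[x_iy_j]-\mathrm E[sy_j]\big)\ \ge\ \sum_{ij\in E}(7\,u_i\cdot v_j-2)\ =\ 7Q-2N.$$

We may assume $\tau>0$, since $F(y)\ge0$. The quantity $(1+|s|)F(y)$ is at most $(1+|s|)\tau$ when $F(y)<\tau$, and is always at most $2N$. Therefore

$$7Q-2N\ \le\ c\tau+16N\Pr[F(y)\ge\tau],$$

which is the assertion. ■

Given $0<\eta<1$, repeat Steps 2 and 3 independently $\lceil\delta^{-1}\ln(1/\eta)\rceil$ times and keep the best solution. With probability at least $1-\eta$, its value $W$ is at least $(N+\tau)/2$. In that event

$$cW\ \ge\ 7\cdot\frac{N+Q^*}{2}+\frac{c-9-23\delta}{2}\,N,$$

and since $c=10.8284\ldots$, we obtain

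$$10.83\,W\ \ge\ 7w^*+0.913\,N.\tag{4}$$

As $N\ge w^*$ and $7.913/10.83>0.73$, this proves our first result.

**Theorem 1** *For any fixed $\eta\in(0,1)$, a randomized polynomial time algorithm finds a $0.73$-approximate solution of Disjoint (2-CSP$_{2k}$) with probability at least $1-\eta$.*

**Remark.** As in [9], the repetition can be replaced by the derandomization of Mahajan and Ramesh [5]. For $\tau>0$, the quantity to which it is applied is

$$Z=8\sum_{ij\in E}(x_i-s)y_j-\tau\big(8+\sqrt2\,(1+8s^2)\big).$$

This is a constant plus a linear combination of products of two signs, and the estimates above give $\mathrm E[Z]\ge16\delta N$. Since $\sqrt2\,(1+8s^2)\ge8|s|$, any signs with $Z\ge0$ satisfy $F(y)\ge\tau$ by (1). Neither theorem depends on this remark.

## 3 The guarantee for (2-CSP$_{2k}$)

Let $w^{OPT}\le N$ be the optimal value when the catalogs may overlap. Following [1, 9], we run two algorithms and return the better solution.

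**Algorithm 1.** Take $y=\mathbf 1$, so that $B_1=B$, and perform the sorting step. This is the greedy algorithm of [4], and its value is $W_0=(N+F(\mathbf 1))/2$.

**Algorithm 2.** Run the algorithm of Section 2, with repetitions, to get a solution of value $W$.

**Lemma 3** $\quad w^{OPT}\le W_0+w^*-N/2.$

**Proof.** Take an optimal solution. Let $y$ encode its partition of $B$, and let $a,b\in\{-1,1\}^A$ equal $1$ exactly on $A_1$ and on $A_2$, respectively. An edge $ij$ contributes $(1+a_i)/2$ if $y_j=1$, and $(1+b_i)/2$ if $y_j=-1$. Hence

$$2w^{OPT}=N+\sum_{ij\in E}\frac{a_i+b_i}{2}+\sum_{ij\in E}\frac{a_i-b_i}{2}\,y_j.$$

Both vectors $(a\pm b)/2$ have sum zero and entries in $[-1,1]$. By (1), the two sums are at most $F(\mathbf 1)=2W_0-N$ and $F(y)\le2w^*-N$, respectively. ■

Whenever (4) holds, Lemma 3 gives

$$17.83\max\{W_0,W\}\ \ge\ 7(W_0+w^*)+0.913\,N\ \ge\ 7w^{OPT}+4.413\,N\ \ge\ 11.413\,w^{OPT}.$$

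Since $11.413/17.83>0.64$, we arrive at the main theorem of [9], with a slightly larger constant.

**Theorem 2** *For any fixed $\eta\in(0,1)$, a randomized polynomial time algorithm finds a $0.64$-approximate solution of (2-CSP$_{2k}$) with probability at least $1-\eta$.*
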